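# Compressing Support Vector Machines: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Giesen, Laue and Müller state that a support vector machine with $m$ features and an $l$-sparse solution can be solved to accuracy $\delta$ by projecting the data randomly to $O(l\log m/\delta^2)$ dimensions, solving there, and mapping back with the transposed projection. We show that this statement is false as printed: with high probability, no vector in the range of the transposed projection satisfies it. We then prove the claimed inequalities, in a stronger form, for a corrected reconstruction and bounded feature vectors. The proof takes one page and compares two Gram matrices entry by entry. It needs neither sparsity, nor the restricted isometry property, nor a union bound over the data. For sparse solutions we also show that the reconstruction originally proposed works once all but its $l$ largest entries are set to zero.

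## 1 Introduction

**Set up.** Let $\Phi\in\mathbb R^{n\times m}$ have the feature vectors $\Phi_1,\dots,\Phi_n$ as rows, and let $y\in\{-1,1\}^n$ and $c>0$. The support vector machine minimizes

$$F(v)=L(\Phi v,y)+c\|v\|_2^2,\qquad L(x,y)=\frac1n\sum_{i=1}^n\max\{0,1-y_ix_i\}.$$

Its unique minimizer is denoted by $w$. For a Gaussian matrix $\Lambda\in\mathbb R^{\ell\times m}$, the compressed machine has the feature matrix $\bar\Phi=\Phi\Lambda^T$, the objective $\bar F(b)=L(\bar\Phi b,y)+c\|b\|_2^2$, and the minimizer $\bar w\in\mathbb R^\ell$.

The main theorem of Giesen, Laue and Müller [6, Theorem 5] asserts the following. If $\delta\in(0,1/2)$, $w$ is $l$-sparse, $m$ is large and $\ell\in\Omega(l\log m/\delta^2)$, then with high probability $v=\Lambda^T\bar w$ satisfies

$$(1+\delta)^{-2}F(v)-\delta\;\le\;F(w)\;\le\;F(v).\tag{1}$$

**Contributions.** We do not prove this assertion as printed, because it is false (Proposition 1). Our main result, Theorem 4, makes three corrections.

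1. The entries of $\Lambda$ have variance $1/\ell$ instead of $1/m$. The Johnson–Lindenstrauss estimates quoted in [6] require this scaling.
2. The feature vectors have norm at most $R$, and the constant in the bound on $\ell$ depends on $R^2/c$. A norm bound is used tacitly in [6, Lemma 1].
3. The compressed solution is written as $\bar w=\bar\Phi^T\bar a$, where $\bar a$ is its vector of dual coefficients, and the reconstruction is $\Phi^T\bar a$.

With these corrections, (1) holds without the factor $(1+\delta)^{-2}$ and without any sparsity assumption. A dimension $\ell=O(\log m/\delta^2)$ gives failure probability $2/m$, whatever the value of $n$.

Computing $\Phi^T\bar a$ takes a second pass over the data. In Section 4 we use sparsity to avoid this pass, with $\ell=O(l\log m/\delta^2)$ as in [6]. That section is not needed for the main result.

**Related work.** Reconstruction from dual coefficients is due to Zhang et al. [11], who analyze it for differentiable losses and data of low or approximately low rank. They also show that $\Lambda^T\bar w$ is far from $w$ in norm, and they mention compressive sensing as another way to decode $\bar w$. Lacotte and Pilanci [8] prove further lower bounds of this kind. Proposition 1 expresses the same obstruction in terms of objective values.

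Yang et al. [10] cover the hinge loss, assuming a sparse dual solution and a restricted eigenvalue condition. Zhang et al. [12] compensate for the projection error with $L_1$-penalties, for smooth losses and sparse primal and dual solutions. Theorem 7 uses their idea. These papers bound the distance to the optimum by means of spectral or restricted spectral estimates. We bound objective values, for which a scalar estimate suffices.

The ingredients of our proof have precedents. Calderbank et al. [3], working with sparse data, use that the solution is a bounded combination of the feature vectors and that preservation of inner products extends to such combinations. Hsieh et al. [7, Theorem 1] bound the change of the dual objective by the sum of the entrywise kernel errors, and Lemma 3 is a primal counterpart of their bound. See also Cortes et al. [4] on kernel perturbations. Lemma 2 combines the usual moment computation [5] and polarization [1] with Jensen's inequality. The thresholding step in Theorem 6 is standard in compressive sensing [2]. Our contribution is the correction of [6] and the short argument assembled from these pieces.

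## 2 Compression

If the entries of $\Lambda$ are independent $\mathcal N(0,\sigma^2)$ variables, then for fixed $p$ and $b$,

$$\mathbb E\|\Lambda p\|_2^2=\ell\sigma^2\|p\|_2^2,\qquad \mathbb E\|\Lambda^Tb\|_2^2=m\sigma^2\|b\|_2^2 .$$

Lemma 1 of [6] needs $\ell\sigma^2\approx1$, while Lemma 4 of [6] needs $m\sigma^2\le1+\delta$. These requirements are incompatible when $\ell\ll m$. The next proposition shows that no choice of $\sigma$, and no choice of the compressed objective, repairs the statement. We write $e_1,\dots,e_m$ for the standard basis.

**Proposition 1.** *Let $c=1/4$, and let $y_i\Phi_i=e_1$ for all $i$. Then $w=e_1$ is $1$-sparse. For every $\sigma>0$ and $\delta\in(0,1/4]$, the probability that some $v$ in the range of $\Lambda^T$ satisfies (1) is at most $5\ell/m$.*

*Proof.* Here $F(v)=\max\{0,1-v_1\}+\|v\|_2^2/4$, so $w=e_1$ and $F(w)=1/4$. Thus (1) requires $F(v)\le(1+\delta)^2(1/4+\delta)\le25/32$.

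Let $P$ be the orthogonal projection onto the range of $\Lambda^T$, and let $\theta=\|Pe_1\|_2^2=P_{11}$. For $v$ in this range, $v_1=\langle Pe_1,v\rangle\le\sqrt\theta\,\|v\|_2$. Therefore

$$F(v)\ge1-\sqrt\theta\,\|v\|_2+\|v\|_2^2/4\ge1-\theta,$$

and (1) forces $\theta\ge7/32$. The diagonal entries of $P$ are identically distributed and their sum is at most $\ell$, so $\mathbb E\theta\le\ell/m$. Markov's inequality gives the bound $32\ell/(7m)$. □

For $\ell$ of order $\log m/\delta^2$, the success probability in [6, Theorem 5] therefore tends to zero.

From now on **the entries of $\Lambda$ are independent $\mathcal N(0,1/\ell)$ variables.** We fix $R\ge\sqrt c$ with $\|\Phi_i\|_2\le R$ for all $i$, and put

$$\kappa=R^2/c\ge1 .$$

*Remark.* Without a norm bound, not even the optimal value survives compression. Take $c=1/4$, all labels equal to $1$, and the feature vectors $e_1\pm Me_j$ for $j=2,\dots,m$. By convexity $L(\Phi v,y)\ge\max\{0,1-v_1\}$, so again $w=e_1$ and $F(w)=1/4$. If $\ell<m$, the last $m-1$ columns of $\Lambda$ span $\mathbb R^\ell$ almost surely. Fix such a $\Lambda$ and let $M\to\infty$. Since $\bar F(\bar w)\le\bar F(0)=1$, both $\bar w$ and the numbers $M(\Lambda^T\bar w)_j$, $j\ge2$, stay bounded. Hence $\bar w\to0$ and $\bar F(\bar w)\ge1-(\Lambda^T\bar w)_1\to1$.

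## 3 Reconstruction

The loss is an average, so inner products need only be preserved on average. The following lemma is the only probabilistic step.

**Lemma 2.** *Let $p_1,q_1,\dots,p_N,q_N\in\mathbb R^m$ be fixed vectors of norm at most $1$, and let $t\in(0,1]$. With probability at least $1-2e^{-\ell t^2/8}$,*

$$A:=\frac1N\sum_{k=1}^N\big|\langle\Lambda p_k,\Lambda q_k\rangle-\langle p_k,q_k\rangle\big|\le t .$$

*Proof.* For fixed $x$, the difference $\|\Lambda x\|_2^2-\|x\|_2^2$ equals $\|x\|_2^2$ times a copy of $Z=\chi^2_\ell/\ell-1$. With $x_\pm=(p_k\pm q_k)/2$ we have

$$\langle p_k,q_k\rangle=\|x_+\|_2^2-\|x_-\|_2^2,\qquad \|x_+\|_2^2+\|x_-\|_2^2\le1,$$

and the identity on the left also holds for the images under $\Lambda$. Hence $A$ is at most a convex combination of copies of $|Z|$. These copies are dependent, but Jensen's inequality still gives $\mathbb Ee^{sA}\le\mathbb Ee^{s|Z|}\le\mathbb Ee^{sZ}+\mathbb Ee^{-sZ}$ for $s\ge0$.

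Since $-r-\log(1-r)\le r^2$ for $|r|\le1/2$, we have

$$\mathbb Ee^{sZ}=e^{-s}(1-2s/\ell)^{-\ell/2}\le e^{2s^2/\ell}\qquad\text{for }|s|\le\ell/4 .$$

Markov's inequality with $s=\ell t/4$ yields $\Pr[A>t]\le2e^{2s^2/\ell-st}=2e^{-\ell t^2/8}$. □

Next we compare the two machines on a common set of coefficient vectors. Let $K=\Phi\Phi^T$ and $\bar K=\bar\Phi\bar\Phi^T$, and put

$$\Delta=\frac1{n^2}\sum_{i,j}|K_{ij}-\bar K_{ij}|,\qquad B=\Big\{a\in\mathbb R^n:\|a\|_\infty\le\frac1{2cn}\Big\}.$$

**Lemma 3.** *We have $w\in\Phi^TB$ and $\bar w\in\bar\Phi^TB$. Moreover, for all $a\in B$,*

$$|F(\Phi^Ta)-\bar F(\bar\Phi^Ta)|\le\frac{3\Delta}{4c}.$$

*Proof.* Every subgradient of $v\mapsto\max\{0,1-y_i\langle\Phi_i,v\rangle\}$ has the form $-\alpha_iy_i\Phi_i$ with $\alpha_i\in[0,1]$. Subdifferentials of finite convex functions add [9, Theorem 23.8], so the condition $0\in\partial F(w)$ gives $2cw=\frac1n\sum_i\alpha_iy_i\Phi_i$. Thus $w\in\Phi^TB$, and in the same way $\bar w\in\bar\Phi^TB$.

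We have $F(\Phi^Ta)=L(Ka,y)+c\,a^TKa$, and $\bar F(\bar\Phi^Ta)$ is the same expression with $\bar K$. The hinge function is $1$-Lipschitz, so the loss terms differ by at most $n\Delta\|a\|_\infty\le\Delta/(2c)$. The quadratic terms differ by at most $cn^2\Delta\|a\|_\infty^2\le\Delta/(4c)$. □

Choose any $\bar a\in B$ with $\bar w=\bar\Phi^T\bar a$. Solving the dual of the compressed machine provides one. The *reconstruction* is

$$u=\Phi^T\bar a .$$

**Theorem 4.** *Let $\delta\in(0,1/2)$. With probability at least $1-2\exp\big(-\ell\delta^2/(18\kappa^2)\big)$,*

$$F(u)-\delta\;\le\;F(w)\;\le\;F(u)\qquad\text{and}\qquad|\bar F(\bar w)-F(w)|\le\delta/2 .$$

*In particular, if $\ell\ge18\kappa^2\log m/\delta^2$, then $v=u$ satisfies (1) with probability at least $1-2/m$.*

*Proof.* Apply Lemma 2 to the $n^2$ pairs $(\Phi_i/R,\Phi_j/R)$ with $t=2\delta/(3\kappa)$. With the stated probability $\Delta\le R^2t$, that is, $3\Delta/(4c)\le\delta/2$. Write $w=\Phi^Ta$ with $a\in B$. Then

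$$F(w)\;\le\;F(u)\;\le\;\bar F(\bar w)+\frac\delta2\;\le\;\bar F(\bar\Phi^Ta)+\frac\delta2\;\le\;F(w)+\delta .$$

The first and third steps use the optimality of $w$ and $\bar w$. The second and fourth are Lemma 3 for $\bar a$ and $a$. This chain contains both claims, and (1) follows because $F\ge0$. □

The theorem also shows what remains true for $\Lambda^T\bar w$. Since $\bar F(\bar w)=L(\Phi\Lambda^T\bar w,y)+c\|\bar w\|_2^2$, this vector attains the optimal value up to $\delta/2$ if its penalty $c\|\Lambda^T\bar w\|_2^2$ is replaced by $c\|\bar w\|_2^2$.

## 4 Feature Selection

Now assume that $w$ is $l$-sparse, with $l\ge1$. Sparsity in another known orthonormal basis reduces to this case, because the distribution of $\Lambda$ is rotation invariant. We give two reconstructions that use only $\bar\Phi$, $y$ and $\Lambda$. They need a single pass over the data and $O((n+m)\ell)$ memory. Both rest on the matrix $D=\bar\Phi\Lambda-\Phi$.

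**Lemma 5.** *Let $t\in(0,1]$ and $\ell\ge16\log m/t^2$. With probability at least $1-2/m$, every column of $D$ has $L_1$-norm at most $nRt$.*

*Proof.* We have $D_{ij}=\langle\Lambda\Phi_i,\Lambda e_j\rangle-\langle\Phi_i,e_j\rangle$. By Lemma 2 for the pairs $(\Phi_i/R,e_j)$, $i=1,\dots,n$, column $j$ violates the bound with probability at most $2/m^2$. Sum over $j$. □

The first reconstruction is the one closest to [6]. It selects $l$ features from $\Lambda^T\bar w$.

**Theorem 6.** *Let $\delta\in(0,1/2)$ and $\ell\ge1152\,\kappa^2\,l\log m/\delta^2$. Obtain $\hat w$ from $\Lambda^T\bar w$ by keeping $l$ entries of largest absolute value and setting the others to zero. With probability at least $1-2/m-2m^{-l\delta^2/(324\kappa^2)}$,*

$$F(\hat w)-\delta\le F(w)\le F(\hat w).$$

*For given $\delta$ and $\kappa$, this probability tends to $1$ as $m\to\infty$.*

*Proof.* Let $z=\Lambda^T\bar w$, so that $z-u=D^T\bar a$. Apply Lemma 5 with $t=\delta/(6\kappa\sqrt{2l})$, and Theorem 4 with accuracy $\delta^2/(144\kappa)$. Both conclusions hold with the stated probability. The first gives

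$$\sqrt{2l}\,\|z-u\|_\infty\le\sqrt{2l}\,\frac{Rt}{2c}=\frac{\delta}{12R}.$$

The second, together with the strong convexity bound $c\|u-w\|_2^2\le F(u)-F(w)$, gives $\|u-w\|_2\le\delta/(12R)$.

Let $S$ be the union of the supports of $w$ and $\hat w$, so $|S|\le2l$. Let $z_S$ agree with $z$ on $S$ and vanish elsewhere. Since $\hat w$ is a nearest $l$-sparse vector to $z$, and both $w$ and $\hat w$ vanish outside $S$, we have $\|\hat w-z_S\|_2\le\|w-z_S\|_2$. Hence

$$d:=\|\hat w-w\|_2\le2\|z_S-w\|_2\le2\big(\sqrt{2l}\,\|z-u\|_\infty+\|u-w\|_2\big)\le\frac\delta{3R}.$$

The map $v\mapsto L(\Phi v,y)$ is $R$-Lipschitz, and $\|w\|_2\le R/(2c)$ by Lemma 3. Therefore

$$0\le F(\hat w)-F(w)\le Rd+2c\|w\|_2d+cd^2\le\frac{2\delta}3+\frac{\delta^2}{9\kappa}\le\delta .\qquad\square$$

The constants so far grow as $c$ decreases. Selecting features with an $L_1$-penalty removes the explicit dependence on $c$. The price is an optimization over $m$ variables, although it still uses only the compressed data.

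**Theorem 7.** *Let $\delta\in(0,1/2)$, $\rho\ge\max\{1,R\|w\|_2\}$ and $\ell\ge64\rho^2\,l\log m/\delta^2$. Put $c_1=R\delta/(2\rho\sqrt l)$, and let $\tilde w$ minimize*

$$G(v)=L(\bar\Phi\Lambda v,y)+c\|v\|_2^2+c_1\|v\|_1 .$$

*With probability at least $1-2/m$, we have $F(\tilde w)-\delta\le F(w)\le F(\tilde w)$.*

*Proof.* Lemma 5 with $t=c_1/R$ gives, for all $v$ simultaneously,

$$|L(\bar\Phi\Lambda v,y)-L(\Phi v,y)|\le\|Dv\|_1/n\le c_1\|v\|_1 .$$

Thus $F(v)\le G(v)\le F(v)+2c_1\|v\|_1$. Since $\|w\|_1\le\sqrt l\,\|w\|_2$,

$$F(w)\le F(\tilde w)\le G(\tilde w)\le G(w)\le F(w)+2c_1\sqrt l\,\|w\|_2\le F(w)+\delta .\qquad\square$$

One can always take $\rho=\sqrt\kappa$, because $c\|w\|_2^2\le F(0)=1$. The inner product estimate quoted in [6] presupposes a normalization such as $R\|w\|_2\le1$. Under that normalization, Theorem 7 gives (1) for $\ell\ge64\,l\log m/\delta^2$, with no dependence on $c$ or $n$.

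## 5 Conclusions

The guarantee (1) fails for $\Lambda^T\bar w$, because a random subspace of low dimension is almost orthogonal to $w$. For bounded data it holds when the coefficients of the compressed solution are applied to the original feature vectors. Two facts suffice for the proof: these coefficients lie in a small cube, and a random projection changes the entries of the Gram matrix little on average. Sparsity is needed in our results only to avoid reading the data a second time.
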